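\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MSE}{\operatorname{MSE}}

\title{Finding an entire minimal class of models\\ by simulated annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimal class consists of the regression models of size $\kappa$ whose mean square error is within $\eta$ of the best. Nevo and Ritov proposed to search for it by simulated annealing. They showed that one good model is visited with probability at least of order $h^{-\kappa}$, where $h$ is the number of candidate predictors, and left open whether the whole class is found. We prove that short repeated runs of their algorithm find it. Let $\kappa$ be bounded and let the design satisfy a sparse Riesz condition with any fixed ratio. For every response vector, the number of iterations is then, up to logarithmic factors, $h$ plus the size of a class with slightly larger $\eta$. In the sparse Gaussian model, $h$ times the size of the class itself suffices, provided the true predictors that have a correlated partner are above the noise level. The search may have local optima and may mix exponentially slowly. Examples show that the signal condition cannot be dropped and that the product cannot be replaced by a sum.
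\end{abstract}

\section{Introduction}

When a regression has many correlated predictors, several small models often fit about equally well. Reporting only one of them hides which predictors are essential and which can be replaced. Nevo and Ritov (2017) therefore proposed to report all the nearly best models of a given size $\kappa$. They called this collection a minimal class, and gave a simulated annealing algorithm to look for it.

Their main theorem concerns a single good model. Under a condition on all exchanges of predictors, it bounds the probability of visiting that model from below by a quantity of order $h^{-\kappa}$, where $h$ is the number of candidate predictors. The bound does not increase with the length of the run, so the running time it guarantees is that of exhaustive search. The authors point out that it is not a guarantee for the whole class, and they expect such a guarantee to need complicated assumptions. Later analyses of related chains, reviewed below, give polynomial running times, but they aim at one dominant model or at a posterior sample.

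This paper gives a guarantee for the whole class. We keep the moves and the acceptance rule of the algorithm, cool geometrically, and restart after somewhat fewer than $h$ iterations. The chance that a run visits a model is then controlled by the \emph{rank} of that model among all models of its size. In the setting of Theorem~\ref{thm:exact}, the $r$th best model is visited with probability at least $1/r$, up to logarithmic factors. Thus the best model costs $h^{1+o(1)}$ iterations instead of $h^\kappa$, and a class $\G$ costs $h^{1+o(1)}|\G|$. A companion result, Theorem~\ref{thm:any}, assumes no statistical model, and its hypotheses involve only observed quantities.

Section~\ref{sec:problem} sets out the problem and earlier work. Section~\ref{sec:algo} recalls the algorithm, states the results and explains how to tune it. Section~\ref{sec:examples} gives examples and lower bounds, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendix.

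\section{Description of the problem}
\label{sec:problem}

We observe $Y\in\mathbb R^n$ and an $n\times p$ matrix $X$ whose columns $X^{(j)}$ have Euclidean norm $\sqrt n$. Put $x_j=X^{(j)}/\sqrt n$. For a set $S$ of predictors, let $\Pj_S$ be the projection on the span of $\{x_j:j\in S\}$, and let
\[
F(S)=\|\Pj_SY\|^2,\qquad \MSE(S)=\frac1n\bigl(\|Y\|^2-F(S)\bigr).
\]
When the linear model $Y=\mu+\epsilon$, $\mu=X\beta^0$, is assumed, $S_0$ is the support of $\beta^0$ and $s_0=|S_0|$.

Each predictor has a score $\gamma_j\in[0,1]$. The search uses only $A=\{j:\gamma_j>0\}$, which may contain all $p$ predictors. We write $h=|A|$ and $L=\log h$, and assume that $\gamma_j\ge c_\gamma>0$ on $A$ and $2\le\kappa\le h/2$. A \emph{model} is a subset of $A$ of size $\kappa$. The minimal class is
\[
\G(\kappa,\eta)=\Bigl\{S:\ \MSE(S)\le\min_{S'}\MSE(S')+\eta\Bigr\},
\]
where $S$ and $S'$ range over models. If the class is defined over all $p$ predictors instead, those of its members that the search can reach still belong to $\G(\kappa,\eta)$.

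The rank of a model $\bar S$ with tolerance $\xi\ge0$ is
\[
r(\bar S,\xi)=\#\{S:\ \MSE(S)\le \MSE(\bar S)+\xi\}.
\]
So $r(\bar S,0)$ is the ordinary rank, and
\begin{equation}
\label{eq:rankclass}
r(\bar S,\xi)\le|\G(\kappa,\eta+\xi)|\qquad\text{for all }\bar S\in\G(\kappa,\eta).
\end{equation}

\subsection{Relation to other work}

Yang, Wainwright and Jordan (2016) proved polynomial mixing for a Metropolis--Hastings chain on models, under conditions that make the posterior unimodal. Zhou et al.\ (2022) and Chang and Zhou (2024) obtained faster rates with informed proposals. Roy, Wang and Tewari (2023) treated swap moves at a fixed model size, assuming that the true model has a margin over all others. For independent Gaussian predictors, Gamarnik and Zadik (2022) and Chen, Sheehan and Zadik (2024) showed that local search and low temperature chains recover the true support. The general theorem in the latter paper requires an ascending path from every state to a unique optimum. Kumar et al.\ (2026) sample a spike-and-slab posterior at any signal to noise ratio, for independent Gaussian predictors and coefficients drawn from the prior.

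These results are polynomial in the model size, whereas ours are meant for small models. They do not, however, bound the time needed to list all nearly optimal models in terms of their number. Some of those models may lie behind a high barrier or have negligible posterior mass. The same collection is known in machine learning as a Rashomon set. Liu and Lodi (2026) collect it exactly by branch and bound; we know of no bound of the present kind for that method.

Our proofs borrow several tools. The graph of strong correlations and the count of its connected subsets come from the graphlet screening of Jin, Zhang and Zhang (2014). Signal cancellation, which motivates that method, underlies our first lower bound. The correlation scale $1/\log h$ is the one in Berman's (1964) theory of Gaussian extremes. The estimates for adding or deleting one predictor are standard in the analysis of greedy selection, see Das and Kempe (2011) and Zhang (2011). What we add is a lower bound on the visiting probability of a chain that is far from equilibrium, and its comparison with the rank.

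\section{The search algorithm}
\label{sec:algo}

\subsection{Simulated annealing algorithm}

A \emph{run} makes $N$ iterations at each of the temperatures $t_1>\dots>t_R$. In an iteration from the model $S$, a predictor $j\in S$ is drawn with probability proportional to $1/\gamma_j$, and a predictor $v\in A\setminus S$ with probability proportional to $\gamma_v$. The model $S'=(S\setminus\{j\})\cup\{v\}$ is suggested. Let $q(S,S')$ be the probability of this suggestion. At temperature $t$ it is accepted with probability
\[
\min\Bigl\{1,\ e^{(F(S')-F(S))/(nt)}\,\frac{q(S',S)}{q(S,S')}\Bigr\}.
\]
All suggested models are recorded. We write $P(\bar S\mid S)$ for the probability, given the data, that a run started at $S$ visits $\bar S$.

Nevo and Ritov assume $\|\mu\|^2=O(n)$, $s_0=O(1)$, $p=n^a$ and Gaussian errors; these are their (A1)--(A4). Their condition (B1) requires that exchanging a predictor outside $\bar S$ for one in $\bar S$ always changes $\|\Pj_S\mu\|^2/n$ by more than $4t_0\log c_\gamma$. For $\kappa=s_0$ and large $n$, they conclude that the chain at temperature $t_0$ visits $\bar S$ within $m\ge s_0$ iterations with probability greater than
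\begin{equation}
\label{eq:old}
\Bigl[\frac{c_\gamma^2}{s_0(h-s_0)}\Bigr]^{s_0}.
\end{equation}
At a fixed temperature little more can be true. The measure $e^{F/(nt_0)}/\binom h\kappa$ is invariant and dominates the uniform distribution. Hence, from a uniform start, the probability in question is at most $(m+1)e^{\|Y\|^2/(nt_0)}/\binom h\kappa$. An improvement has to use lower temperatures.

We replace (B1) by two notions that involve only $X$. Fix $\phi\in(0,1]$, and call a set of predictors \emph{regular} if the Gram matrix of its vectors $x_j$ has all eigenvalues at least $\phi$. Next, for a number $K$, call two distinct predictors in $A$ \emph{neighbors} if
\[
|\ip{x_j}{x_v}|>\theta,\qquad\text{where }\theta=\frac1{KL}.
\]
Let $D$ be one plus the largest number of neighbors of a predictor. Informally, the search does well when $D$ is small compared with $h$ and the model being sought is not itself collinear. Different good models may be correlated with each other.

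Let $s\ge\kappa$ be an integer. Below, $C_0$, $C_1$ and $C_2$ are sufficiently large constants that depend only on $\phi$ and $c_\gamma$. The tuning requirements are:
\begin{itemize}
\item[(T1)] $K\ge s^{C_0}$, and $N=\kappa+\lfloor h/Q\rfloor$ for some $Q\ge K^2DRL$.
\item[(T2)] $nt_1\ge\|Y\|^2$, and $t_a/t_{a+1}\le1+1/L$ for all $a<R$.
\end{itemize}
In the cases of interest $Q$ is a power of a logarithm; see Section~\ref{sec:tuning}.

\begin{theorem}
\label{thm:any}
Let $Y\ne0$ be any vector. Assume (T1), (T2) and $nt_R\le\|Y\|^2/(KL)$, and put $\xi=2K^{-1/4}\|Y\|^2/n$. Then, for every starting model $S$ and every regular model $\bar S$,
\[
P(\bar S\mid S)\ \ge\ Q^{-C_1\kappa}\min\Bigl\{1,\frac{h}{r(\bar S,\xi)}\Bigr\}.
\]
\end{theorem}

This statement is deterministic, so the scores and the set $A$ may be computed from the data. The tolerance $\xi$ is small relative to $\|Y\|^2/n$, but it hides differences in fit that are due to noise. To resolve those as well, we use the linear model.
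\begin{itemize}
\item[(C1)] $Y=X\beta^0+\epsilon$ with $\epsilon\sim N_n(0,\sigma^2I)$, $S_0\subseteq A$ and $\kappa+s_0\le s$. The design, the set $A$ and the numbers $K,Q$ are nonrandom.
\item[(C2)] Every $j\in S_0$ that has a neighbor satisfies $|\beta_j^0|\ge\sigma\sqrt{KL/n}$.
\end{itemize}
The values of the positive scores may still depend on the data. The size $\kappa$ may be smaller or larger than $s_0$, and predictors without neighbors may have arbitrary coefficients.

\begin{theorem}
\label{thm:exact}
Assume (T1), (T2), (C1), $nt_1\ge3\sigma^2$ and $nt_R\le\sigma^2$. Put $\xi'=0$ if (C2) holds, and $\xi'=K^{1/4}\sigma^2L/n$ otherwise. With probability at least $1-2/Q$ over $\epsilon$,
\[
P(\bar S\mid S)\ \ge\ \frac{Q^{-C_1\kappa}}{r(\bar S,\xi')}
\]
simultaneously for all starting models $S$ and all models $\bar S$ such that $\bar S\cup S_0$ is regular.
\end{theorem}

Both proofs, given in the appendix, order $\bar S$ by backward elimination and let its predictors enter in the reverse order. Predictors that contribute much to the fit stay once they have entered. A short run has a fair chance of never meeting their competitors, which is why local optima do no harm. A predictor that contributes little stays only briefly, and this lowers the chance of completing $\bar S$. But such a predictor also has many equally good substitutes, and this raises the rank of $\bar S$. At a temperature just above $2\sigma^2/n$ the two effects balance.

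\begin{corollary}
\label{cor:class}
Let $\eta\ge0$ and $0<\alpha<1$. Repeat the run independently, from arbitrary starting models. Each of the following holds with probability at least $1-\alpha$ over the runs.
\begin{itemize}
\item[(a)] In the setting of Theorem~\ref{thm:any}, all regular members of $\G(\kappa,\eta)$ are visited within
\[
Q^{C_2\kappa}\bigl(h+|\G(\kappa,\eta+\xi)|\bigr)\log(2/\alpha)\quad\text{iterations}.
\]
\item[(b)] On the event of Theorem~\ref{thm:exact}, all $\bar S\in\G(\kappa,\eta)$ with $\bar S\cup S_0$ regular are visited within
\[
Q^{C_2\kappa}\,h\,|\G(\kappa,\eta+\xi')|\log(2/\alpha)\quad\text{iterations}.
\]
\end{itemize}
\end{corollary}

An iteration records one model, and a given predictor outside the current model waits an order of $h$ iterations to be suggested. Part (a) is therefore optimal apart from the factor $Q^{C_2\kappa}$ and the tolerance.

\subsection{Choosing the tuning parameters}
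\label{sec:tuning}

Consider the regime (A1)--(A4), with $\kappa$, $\sigma$ and $c_\gamma$ fixed and $S_0\subseteq A$. Suppose the Gram matrix of any $(\log n)^5$ or fewer of the $x_j$, $j\in A$, has its eigenvalues in a fixed interval $[\phi,\phi_+]$. This is the sparse Riesz condition of Zhang and Huang (2008), with no restriction on $\phi_+/\phi$.

All sets of bounded size are then regular. Moreover $D\le1+\phi_+/\theta^2$, as long as this number is at most $(\log n)^5$. Indeed, if $j$ has $d\le(\log n)^5$ distinct neighbors $v$, then $d\theta^2\le\sum_v\ip{x_v}{x_j}^2\le\phi_+$.

Take $K=\log n$ and $Q=(\log n)^{10}$, and cool from $t_1=n$ to just below $n^{-2}$ with ratio $1+1/L$. Then $D=O(\log^4n)$ and $R=O(\log^2n)$, so the tuning conditions of both theorems hold with probability tending to one. These choices use no knowledge of $\sigma$, $s_0$ or $\eta$. Also $\xi=o_p(1)$, and any fixed nonzero coefficients satisfy (C2) for large $n$. Hence, with probability tending to one, the whole class is found within
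\[
\bigl(h+|\G(\kappa,\eta+o_p(1))|\bigr)(\log n)^{O(1)}
\]
iterations, and under (C2) also within
\[
h\,|\G(\kappa,\eta)|\,(\log n)^{O(1)}
\]
iterations. For a model of bounded rank, the bound \eqref{eq:old} becomes $(\log n)^{-O(1)}$ under (C2).

The model size may also grow. If $Q$ is at most a power of $\log h$, then $Q^{C_2\kappa}=h^{o(1)}$ whenever $\kappa=o(\log h/\log\log h)$.

\section{Examples}
\label{sec:examples}

The first example shows that the theorems cover slowly mixing chains. Let $\kappa=2$ and $\beta^0=(1,1,1,1,0,\dots,0)$. Let the columns in $A$ be orthogonal, except that $\ip{x_1}{x_2}=\ip{x_3}{x_4}=-3/4$. Up to $o_p(1)$, the value of $F/n$ is $1/2$ at $\{1,2\}$ and at $\{3,4\}$, and at most $1/8$ at every other model. At temperatures of order $\sigma^2/n$, leaving either optimum takes a time exponential in $n$. Still $D=2$ and all sets are regular with $\phi=1/4$, so both optima are found in $h(\log n)^{O(1)}$ iterations.

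The next two examples show what cannot be improved. In both, $\gamma_j=1$ on $A$, $\sigma=1$ and $n>h\to\infty$. Runs start from independent uniform models, and their lengths and temperatures are arbitrary but nonrandom. A starting model counts as a suggestion.

\begin{proposition}
\label{prop:lower}
(a) For every $\phi\in(0,1/3)$ there are problems with $\kappa=s_0=D=2$ and all subsets of $A$ regular, with the following property. If $m=o(h^{2-3\phi})$, then with probability tending to one $\G(2,0)=\{S_0\}$ and $S_0$ is not among the first $m$ suggestions.

(b) Let the columns in $A$ be orthogonal, let $\beta^0=0$, and fix $\kappa$ and $\alpha>0$. For a suitable data-dependent $\eta$, the class $\G=\G(\kappa,\eta)$ has size $h^{\kappa/2+o_p(1)}$, and with probability tending to one the first $h^{1-\alpha}|\G|^{1-1/\kappa}$ suggestions miss one of its members.
\end{proposition}

By part (a), the choice $\xi'=0$ is not valid without a condition such as (C2). That example satisfies (B1), so (B1) cannot take the place of (C2). By part (b), the tolerance cannot be removed from Corollary~\ref{cor:class}(a). It also shows that the exponent of $|\G|$ in Corollary~\ref{cor:class}(b) cannot be replaced by a smaller number that works for all $\kappa$.

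\section{Discussion}
\label{sec:disc}

Simulated annealing with restarts lists a minimal class at a cost governed by the number of predictors and the size of the class. It needs neither a unique optimum nor convergence of the chain. This agrees with the simulations of Nevo and Ritov, in which additional starting points helped to reveal competing models.

The results have limits. Our design conditions neither imply (B1) nor follow from it. The bounds are uninformative when $D$ is of order $h$, as with a strong common factor. The factor $Q^{C_2\kappa}$ is exponential in the model size, and we have not determined the best dependence on $\kappa$. Finally, the constants are large, so the theorems describe rates and not practical run lengths.

\appendix
\section{Proofs}

Throughout, $C$ denotes constants that depend only on $\phi$ and $c=c_\gamma$. Since $s\ge2$, we may choose $C_0$ so that each of the finitely many quantities of the form $Cs^C$ below is at most $K^{1/12}$. We use this without comment. A set is \emph{scattered} if no two of its members are neighbors. By greedy selection, every $H\subseteq A$ has a scattered subset of size at least $|H|/D$.

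Write $\tau=nt$ and $\tau_a=nt_a$. An iteration is reversible with respect to $e^{F/\tau}$. Every swap has $c^2/(\kappa h)\le q(S,S')\le2/(c^2\kappa h)$. So, with $\Delta=F(S')-F(S)$,
\begin{equation}
\label{eq:kernel}
\frac{c^2}{\kappa h}\min(1,e^{\Delta/\tau})\le P(S\text{ moves to }S')\le\frac{2}{c^2\kappa h}\min(1,e^{\Delta/\tau}).
\end{equation}
By (T2), every swap has probability at least $c^2/(e\kappa h)$ at the first temperature. If $h\le Q^{100}$, a direct path of at most $\kappa\le N$ swaps gives $P(\bar S\mid S)\ge Q^{-101\kappa}$, and both theorems follow. In their proofs we therefore assume $h>Q^{100}$.

\subsection{Proof of Theorem~\ref{thm:any}}

The first lemma collects the linear algebra.

\begin{lemma}
\label{lem:alg}
Let $U\subseteq A$, $|U|\le s$, and put $\zeta=s\theta/\phi\le1/2$.
\begin{itemize}
\item[(a)] Let $U$ be regular, $T\subsetneq U$, $d=|U\setminus T|$ and $\Delta=F(U)-F(T)$. Adding a suitable member of $U\setminus T$ to $T$ increases $F$ by at least $\phi\Delta/d$. Deleting a suitable member of $U\setminus T$ from $U$ decreases $F$ by at most $\Delta/(\phi d)$.
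\item[(b)] If $U$ is regular, then $\|\Pj_Uy\|^2\le\phi^{-1}\sum_{j\in U}\ip{x_j}y^2$ for all $y$. In particular, $\|\Pj_Ux_v\|^2\le s\theta^2/\phi$ if $v\in A\setminus U$ has no neighbor in $U$.
\item[(c)] Let $U$ be partitioned into regular blocks $U_a$, with no neighbors in different blocks. Then, for all $y$,
\[
\Bigl|\|\Pj_Uy\|^2-\sum_a\|\Pj_{U_a}y\|^2\Bigr|\le\zeta\|\Pj_Uy\|^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vectors $(I-\Pj_T)x_j$, $j\in U\setminus T$, have norms at most one and Gram matrix $G\succeq\phi I$. Let $z$ be the vector of their inner products with $Y$, and let $\beta=G^{-1}z$. Then $\Delta=z^TG^{-1}z$, so $\phi\|\beta\|^2\le\Delta\le\|z\|^2/\phi$. Adding $j$ to $T$ gains at least $z_j^2$, and deleting $j$ from $U$ loses at most $\beta_j^2$.

(b) The inverse of the Gram matrix of $U$ is at most $\phi^{-1}I$.

(c) Let $G$ be the Gram matrix of $U$ and $G'$ its block diagonal part. The operator norm of $G-G'$ is at most $s\theta$, and $G'\succeq\phi I$. Hence $(1-\zeta)G'\preceq G\preceq(1+\zeta)G'$. Inverting gives $(1-\zeta)G^{-1}\preceq G'^{-1}\preceq(1+\zeta)G^{-1}$.
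\end{proof}

Suppose $T$ is regular, $J$ is scattered, $J$ contains no member or neighbor of $T$, and $|T|+|J|\le s$. Applying part (c) to $y=(I-\Pj_T)Y$ gives
\begin{equation}
\label{eq:block}
|F(T\cup J)-F(T)-\Sigma|\le2\zeta\Sigma,\qquad \Sigma=\sum_{v\in J}\ip{x_v}{(I-\Pj_T)Y}^2.
\end{equation}

Now fix a regular model $\bar S$ and order it by backward elimination. That is, $T_\kappa=\bar S$ and $T_{l-1}=T_l\setminus\{j_l\}$, where $j_l\in T_l$ is chosen to maximize $F(T_{l-1})$. Put
\[
g_l=F(T_l)-F(T_{l-1}),\qquad \bar\tau=2+2/L.
\]
The next lemma contains the whole analysis of the chain, and it serves both theorems.

\begin{lemma}
\label{lem:main}
Assume (T1), (T2), $\tau_1\ge3$ and $\tau_R\le2$. Let $V\subseteq A\setminus\bar S$ and numbers $u_v\ge0$ satisfy
\[
|A\setminus V|\le2KDL,\qquad \sum_{v\in V}e^{u_v/\bar\tau}\le hQ^3.
\]
Let $F(\bar S)\le\Phi\le2\|Y\|^2$ and $\rho(T)=\Phi-F(T)$. Suppose that
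\begin{equation}
\label{eq:add}
\Bigl|F(T\cup J)-F(T)-\sum_{v\in J}u_v\Bigr|\le\delta(T):=K^{-3/4}\Bigl(1+\frac{\rho(T)}L\Bigr)
\end{equation}
for all $T\subseteq\bar S$ and scattered $J\subseteq V$ with $|T|+|J|\le\kappa$. Then there is $i\in\{0,\dots,\kappa\}$ such that, with $k=\kappa-i$ and $\lambda=\max\{1,\rho(T_i)/(\sqrt KL)\}$,
\begin{equation}
\label{eq:rest}
F(\bar S)-F(T_i)\le K^{1/4}L\lambda,
\end{equation}
and, for every starting model $S$,
\begin{equation}
\label{eq:visit}
P(\bar S\mid S)\ge Q^{-C\kappa}\prod_{i<l<\kappa}\min\Bigl\{1,\frac{e^{g_l/(2\lambda)}}h\Bigr\}\ge Q^{-C\kappa}\min\{1,h^{1-k}\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the index and the temperature.}
Write $\rho_l=\rho(T_l)$ and $\delta_l=\delta(T_l)$. Both are nonincreasing in $l$. Let $i$ be the largest index such that
\[
g_l\ge K^{-1/3}\max(\rho_{l-1},\sqrt KL)\qquad\text{for all }1\le l\le i.
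\]
If $k=0$, then \eqref{eq:rest} is trivial. Otherwise $g_{i+1}<K^{1/6}L\lambda$. Put $\Delta_d=F(T_{i+d})-F(T_i)$. For $2\le d\le k$, Lemma~\ref{lem:alg}(a) and the optimality of $T_{i+d-1}$ give
\[
\Delta_{d-1}\ge\max\Bigl\{\frac\phi d,\ 1-\frac1{\phi d}\Bigr\}\Delta_d.
\]
Use the first term for $d<2/\phi$ and the second for the other $d$. This yields $\Delta_k\le C\kappa^{2/\phi}g_{i+1}$, which proves \eqref{eq:rest}.

Let $\tau_*=\bar\tau(L+3\log Q)/(L-4\log Q)$. Since $L>100\log Q$, we have $2<\tau_*<2.2$ and $\tau_R<\tau_*\lambda\le\max(3,\|Y\|^2)\le\tau_1$. By (T2) the schedule contains a temperature $\tau$ with $\tau_*\lambda\le\tau\le(1+1/L)\tau_*\lambda$. We fix this $\tau$. It satisfies
\begin{equation}
\label{eq:tau}
2\lambda\le\tau\le3\lambda,\qquad \frac\lambda\tau\ge\frac12-\frac{C\log Q}L.
\end{equation}
For $v\in V$ we have $u_v\le\bar\tau(L+3\log Q)\le3L$. Hence the weights $w_v=e^{u_v/\tau}$ satisfy
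\begin{equation}
\label{eq:w}
1\le w_v\le W:=h/Q^4,\qquad\sum_{v\in V}w_v\le hQ^3.
\end{equation}
For $1\le l\le i$, the definition of $i$ gives $g_l\ge K^{1/6}L\lambda$ and $\delta_{l-1}\le2K^{-5/12}g_l$. For $l\ge i$ we have $\delta_l\le2K^{-1/4}\lambda$. Therefore
\begin{equation}
\label{eq:sizes}
g_l\ge4\max(L\tau,\delta_{l-1})\quad(1\le l\le i),\qquad \delta_l\le\lambda\le\tau/2\quad(l\ge i).
\end{equation}

\emph{Step 2: layers.}
Define the disjoint sets of models
\[
\Omega_l=\{T_l\cup J:\ J\subseteq V\text{ scattered},\ |J|=\kappa-l\},\qquad 0\le l\le\kappa.
\]
Thus $\Omega_\kappa=\{\bar S\}$. At the state $T_l\cup J$, call a predictor \emph{blocked} if it lies outside $V$, lies in $J$, or has a neighbor in $J$. At most $3KDL\le h/4$ predictors are blocked. By \eqref{eq:kernel}, at any temperature a blocked predictor enters with probability at most $\omega=6KDL/(c^2h)$. Put $m=\lfloor h/Q^2\rfloor$. By (T1),
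\[
\omega\le Q/h,\qquad m\omega\le1/Q,\qquad RN\omega\le1/2,\qquad(\kappa+1)m\le N-\kappa.
\]

Let $M$ be the lazy kernel at temperature $\tau$: it stays put with probability $1/2$ and otherwise makes one iteration. The lazy chain is the original chain on a slower clock. It is therefore enough to bound its chance of visiting $\bar S$ in the available number of steps.

Let $e_l$ be the largest probability under $M$ of leaving $\Omega_l$ in one step. The chain leaves only if a blocked predictor enters, or if an unblocked $v$ replaces some $j\in T_l$. Consider the second case. We have $F(T_l\setminus\{j\})\le F(T_{l-1})$, and $F(T)+\delta(T)$ is an increasing function of $F(T)$. So by \eqref{eq:add} the change in $F$ is at most $u_v-g_l+2\delta_{l-1}$. Summing \eqref{eq:kernel} over $j$ and $v$, we get $e_0\le\omega$ and, for $l\ge1$,
\[
e_l\le\omega+2c^{-2}Q^3e^{(2\delta_{l-1}-g_l)/\tau}.
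\]
For $l\le i$ the exponential is at most $h^{-2}$, and for $l>i$ it is at most $e^{1-g_l/\tau}$, by \eqref{eq:sizes}. Hence
\begin{equation}
\label{eq:exit}
e_l\le2\omega\quad(l\le i),\qquad e_l\le\frac{2Q^4}{\min(h,e^{g_l/\tau})}\quad(l>i).
\end{equation}

We also need two lower bounds. If $l\le i$, replacing $v\in J$ by $j_l$ in $T_{l-1}\cup J$ changes $F$ by at least $g_l-u_v-2\delta_{l-1}\ge0$. If $l>i$, replacing $j_l$ in $T_l\cup J$ by any of the at least $h/2$ unblocked predictors changes $F$ by at least $-g_l-\tau$. So \eqref{eq:kernel} gives
\begin{align}
M(S,\Omega_l)&\ge c^2/(2\kappa h) &&(S\in\Omega_{l-1},\ 1\le l\le i),\label{eq:up}\\
M(S,\Omega_{l-1})&\ge Q^{-1}e^{-g_l/\tau} &&(S\in\Omega_l,\ l>i).\label{eq:down}
\end{align}

\emph{Step 3: reaching $\Omega_i$.}
Let the first $\kappa$ iterations of the run replace the original predictors, one at a time, by new predictors that form a scattered subset of $V$. Each time there are at least $h/2$ choices. So the run is in $\Omega_0$ after $\kappa$ iterations with probability at least $(c^2/(2e\kappa))^\kappa\ge Q^{-\kappa}$. With probability at least $1-RN\omega\ge1/2$ it then stays in $\Omega_0$ until the temperature is $\tau$. At least $(\kappa+1)m$ iterations at that temperature remain, and from here on we use $M$.

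Let $1\le l\le i$. By \eqref{eq:exit} and \eqref{eq:up}, from any state of $\Omega_{l-1}$ the chain enters $\Omega_l$ within $m$ steps with probability at least
\[
m(1-2\omega)^m\frac{c^2}{2\kappa h}\ge Q^{-3}.
\]
So it gets from $\Omega_0$ to $\Omega_i$ within $im$ steps with probability at least $Q^{-3i}$. This proves \eqref{eq:visit} if $k=0$. Assume now that $k\ge1$.

\emph{Step 4: equilibrium inside $\Omega_i$.}
Put $w(S)=e^{(F(S)-F(T_i))/\tau}$ and $Z=\sum_{S\in\Omega_i}w(S)$. Identify $T_i\cup J\in\Omega_i$ with $J$. By \eqref{eq:add} and \eqref{eq:sizes}, $w(J)$ is within a factor $\sqrt e$ of $\prod_{v\in J}w_v$. In particular $Z\le\sqrt e\,(hQ^3)^k$.

Let $M_i$ be the submatrix of $M$ on $\Omega_i$. Let $\bar M$ be the stochastic matrix obtained by adding the exit probabilities to its diagonal. It is lazy and reversible with respect to $\pi=w/Z$. We show that its spectral gap is at least $Q^3/h$.

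Let $\nu$ be the distribution on $V$ proportional to $w_v$. Then $\nu_v\le2w_v/h\le2Q^{-4}$. Let $\mathbf v,\mathbf v',\mathbf v''$ be independent $k$-tuples of independent draws from $\nu$. Call a tuple \emph{proper} if its entries are distinct and form a scattered set. A draw equals or neighbors a given predictor with probability at most $2DQ^{-4}$, and $6k^2DQ^{-4}\le1/2$. A union bound therefore gives two facts.

First, $\mathbf v$ is proper with probability at least $1/2$. Consequently, for $J\in\Omega_i$, the probability that the set of entries of $\mathbf v$ is $J$ is within a factor $2e$ of $\pi(J)$. Second, given proper $\mathbf v$ and $\mathbf v''$, the concatenations $(\mathbf v,\mathbf v')$ and $(\mathbf v'',\mathbf v')$ are both proper with probability at least $1/2$. Hence, for every function $f$ on $\Omega_i$,
\begin{align*}
\operatorname{Var}_\pi f&\le C\,E\bigl[(f(\mathbf v)-f(\mathbf v''))^2;\ \mathbf v\text{ proper},\ \mathbf v''\text{ proper}\bigr]\\
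&\le C\,E\bigl[(f(\mathbf v)-f(\mathbf v'))^2;\ (\mathbf v,\mathbf v')\text{ proper}\bigr]\\
&\le Ck^2E\bigl[(f(\mathbf v)-f(v_1',v_2,\dots,v_k))^2;\ (\mathbf v,\mathbf v')\text{ proper}\bigr].
\end{align*}
The second line passes through $\mathbf v'$. The third changes the coordinates one at a time, and uses the Cauchy--Schwarz inequality and the exchangeability of the $2k$ entries.

If $J,J'\in\Omega_i$ and $J'=(J\setminus\{v\})\cup\{v'\}$, then by \eqref{eq:kernel} and \eqref{eq:w},
\[
\bar M(J,J')\ge\frac{c^2}{2e\kappa h}\min\Bigl(1,\frac{w_{v'}}{w_v}\Bigr)\ge\frac{c^2w_{v'}}{2e\kappa hW}\ge\frac{c^2\nu_{v'}}{4e\kappa W}.
\]
It follows that
\[
\operatorname{Var}_\pi f\le C\kappa^3W\sum_{J,J'}\pi(J)\bar M(J,J')\bigl(f(J)-f(J')\bigr)^2.
\]
So the gap is at least $1/(QW)=Q^3/h$, as claimed.

For a lazy reversible chain, $|\bar M^a(J,J')/\pi(J')-1|\le e^{-a\cdot\mathrm{gap}}/\min\pi$; see Levin and Peres (2017, Section 12.2). Here $\min\pi\ge e^{-1}h^{-2\kappa}$ and $m\cdot\mathrm{gap}\ge Q/2\ge2\kappa L+2$. Thus $\bar M^a(J,J')\ge\pi(J')/2$ for $a\ge m$. The diagonal entries of $\bar M$ are at least $1/2$ and $e_i\le2\omega$, so $M_i\ge(1-4\omega)\bar M$ entrywise. Since $m\omega\le1/Q$, we obtain
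\begin{equation}
\label{eq:equil}
M_i^a(J,J')\ge\frac{w(J')}{4Z}\qquad(J,J'\in\Omega_i,\ m\le a<2m).
\end{equation}

\emph{Step 5: the remaining layers.}
Let $l>i$ and $S'\in\Omega_l$. Reversibility and \eqref{eq:down} give
\begin{align*}
\sum_{S\in\Omega_{l-1}}w(S)M(S,S')&=w(S')M(S',\Omega_{l-1})\ge Q^{-1}e^{-g_l/\tau}w(S'),\\
\sum_{S\in\Omega_l}w(S)M(S,S')&=w(S')M(S',\Omega_l)\ge(1-e_l)w(S').
\end{align*}
So a pointwise lower bound by a multiple of $w$ is carried from each layer to the next, and is preserved within a layer, with the stated factors.

Start anywhere in $\Omega_i$. Consider the paths that, for $l=i,\dots,\kappa-1$ in turn, make exactly $a_l$ steps inside $\Omega_l$ and then move to $\Omega_{l+1}$. We allow $m\le a_i<2m$, and $0\le a_l<m$ for $l>i$. These paths reach $\bar S$ within $(k+1)m$ steps, which are available. Different choices of the $a_l$ give disjoint events. By \eqref{eq:equil} and the last display, their total probability is at least
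\[
\frac{m\,w(\bar S)}{4Z}\prod_{i<l\le\kappa}\bigl(Q^{-1}e^{-g_l/\tau}\bigr)\prod_{i<l<\kappa}\ \sum_{a=0}^{m-1}(1-e_l)^a.
\]
The factors $e^{-g_l/\tau}$ cancel $w(\bar S)$, and $m/(4Z)\ge Q^{-C\kappa}h^{1-k}$. By \eqref{eq:exit}, each sum is at least $\frac12\min(m,1/e_l)\ge\frac14Q^{-4}\min(h,e^{g_l/\tau})$. Finally, by \eqref{eq:tau},
\[
\min(h,e^{g_l/\tau})\ge e^{\min(g_l,2\lambda L)/\tau}\ge Q^{-C}\min(h,e^{g_l/(2\lambda)}).
\]
Together with Step 3 this proves \eqref{eq:visit}.
\end{proof}

We turn to the theorem. The algorithm is unchanged if $Y$ is multiplied by a constant and the temperatures by its square. So assume $\|Y\|^2=\sqrt KL/2$. Then $\tau_1\ge3$, $\tau_R\le2$ and $n\xi=K^{1/4}L$.

Let $H=\{v\in A:\ip{x_v}Y^2>2\theta\|Y\|^2\}$. The Gram matrix of a scattered $J\subseteq H$ has operator norm at most $1+|J|\theta$. Therefore $2\theta|J|\le1+|J|\theta$, and so $|H|\le D/\theta=KDL$. Obtain $V$ from $A$ by removing $H$, $\bar S$ and all neighbors of members of $\bar S$. Then $|A\setminus V|\le2KDL$. Take $u_v=0$ and $\Phi=2\|Y\|^2$.

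For $T\subseteq\bar S$ and $v\in V$, Lemma~\ref{lem:alg}(b) gives
\[
\ip{x_v}{(I-\Pj_T)Y}^2\le2(2\theta+s\theta^2/\phi)\|Y\|^2\le6\theta\|Y\|^2.
\]
By \eqref{eq:block}, $0\le F(T\cup J)-F(T)\le12\kappa\theta\|Y\|^2$ for the sets $J$ in \eqref{eq:add}. As $\rho(T)\ge\|Y\|^2$, condition \eqref{eq:add} holds.

Lemma~\ref{lem:main} now applies, and $\lambda=1$ because $\Phi=\sqrt KL$. By \eqref{eq:rest}, every model containing $T_i$ is counted in $r(\bar S,\xi)$. Hence $r(\bar S,\xi)\ge\binom{h-i}k\ge(h/Q)^k$, and the theorem follows from \eqref{eq:visit}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Rescale so that $\sigma=1$, and put $z_v=\ip{x_v}\epsilon$ and $u_v=z_v^2$. Fix a scattered set $\mathcal I\subseteq A$ with $|\mathcal I|\ge h/D$. Connectedness refers to the graph of neighbors.

\begin{lemma}
\label{lem:noise}
With probability at least $1-2/Q$, all of the following hold.
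\begin{itemize}
\item[(a)] $\sum_{v\in A}e^{u_v/\bar\tau}\le hQ^3$, and $u_v\le3L$ for all $v\in A$.
\item[(b)] $\|\Pj_E\epsilon\|^2\le2L+9|E|\log Q$ for every connected $E\subseteq A$.
\item[(c)] If $\chi\ge0$ and $he^{-\chi/2}\ge Q^5$, then $u_v\ge\chi$ for at least $he^{-\chi/2}Q^{-3}$ members of $\mathcal I$.
\end{itemize}
\end{lemma}

\begin{proof}
A connected set of size $d$ is traced by a walk of length $2(d-1)$ around a spanning tree. So there are at most $hD^{2d}$ such sets. For each of them, $\exp(\|\Pj_E\epsilon\|^2/\bar\tau)$ has mean at most $(1-2/\bar\tau)^{-d/2}=(1+L)^{d/2}$. Hence the sum
\[
\sum_{E\ne\emptyset\text{ connected}}Q^{-3|E|}\exp(\|\Pj_E\epsilon\|^2/\bar\tau)
\]
has mean at most $h\sum_{d\ge1}(2Q)^{-d}\le h/Q$. With probability at least $1-1/Q$ the sum is at most $h$, which implies (a) and (b).

For (c) we use the inequality of Slepian (1962): if two centered Gaussian vectors have equal variances, the one whose covariances are all at least as large has the stochastically smaller maximum. Fix an integer $\chi\in[1,2L]$. Split $\mathcal I$ into groups of size $d=\lceil Q^2e^{\chi/2}\rceil$, discarding the remainder. Say that a group fails if all its $u_v$ are below $\chi$.

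Compare the $z_v$ in a group with $\sqrt\theta Z_0+\sqrt{1-\theta}Z_v$, where the $Z$'s are independent standard normal. The group fails with probability at most
\[
P(Z_0<-\sqrt{6\log Q})+P(Z_0\le x)^d,\qquad x=\frac{\sqrt\chi+\sqrt{6\theta\log Q}}{\sqrt{1-\theta}}.
\]
Since $\theta\chi\le2/K$, we have $1\le x^2\le\chi+\log Q\le3L$. So
\[
P(Z_0>x)\ge\frac{e^{-x^2/2}}{2\sqrt{2\pi}\,x}\ge\frac{e^{-\chi/2}}Q.
\]
The failure probability is thus at most $Q^{-3}+e^{-Q}\le2Q^{-3}$. By Markov's inequality and a union bound, with probability at least $1-8LQ^{-3}\ge1-1/Q$, at most half of the groups fail for every such integer $\chi$.

For a real $\chi$ as in (c), use the integer $\lfloor\chi\rfloor+1\le2L$. Its groups have size at most $4Q^2e^{\chi/2}$. So at least $he^{-\chi/2}/(16DQ^2)\ge he^{-\chi/2}Q^{-3}$ of them do not fail.
\end{proof}

We work on the event of the lemma, which does not depend on $\bar S$. Let $B=\bar S\cup S_0$ be regular. Obtain $V$ from $A$ by removing $B$ and all neighbors of its members, and take $\Phi=F(B)$. Then $|A\setminus V|\le sD$ and $\rho(T)=\|(\Pj_B-\Pj_T)Y\|^2$ for $T\subseteq\bar S$. By Lemma~\ref{lem:alg}(b), $\|\Pj_B\epsilon\|^2\le3sL/\phi$.

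We first check \eqref{eq:add}. For $T\subseteq\bar S$,
\[
(I-\Pj_T)Y=\epsilon+\bigl[(\Pj_B-\Pj_T)Y-\Pj_B\epsilon\bigr].
\]
The vector in brackets lies in the span of $B$. By Lemma~\ref{lem:alg}(b), for $v\in V$,
\[
|\ip{x_v}{(I-\Pj_T)Y}-z_v|\le Cs\theta\sqrt{\rho(T)+L}.
\]
Since $|z_v|\le\sqrt{3L}$, the sum $\Sigma$ in \eqref{eq:block} satisfies
\[
\Bigl|\Sigma-\sum_{v\in J}u_v\Bigr|\le Cs^2\theta(\rho(T)+L),\qquad \Sigma\le Cs(\rho(T)+L).
\]
So the left side of \eqref{eq:add} is at most $Cs^2\theta(\rho(T)+L)\le\delta(T)$. Thus Lemma~\ref{lem:main} applies. If $k=0$ we are done. For $k\ge1$ it remains to bound the rank from below.

\emph{Case 1: $\lambda>1$.}
Here \eqref{eq:rest} reads $F(\bar S)-F(T_i)\le K^{-1/4}\rho(T_i)$. By Lemma~\ref{lem:alg}(a), some $j\in B\setminus T_i$ has
\[
F(T_i\cup\{j\})\ge F(T_i)+\phi\rho(T_i)/s\ge F(\bar S).
\]
Counting the models that contain $T_i\cup\{j\}$ gives $r(\bar S,0)\ge(h/Q)^{k-1}$. The claim follows from \eqref{eq:visit}.

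\emph{Case 2: $\lambda=1$ and (C2) fails.}
By \eqref{eq:rest}, every model containing $T_i$ is counted in $r(\bar S,\xi')$. So $r(\bar S,\xi')\ge(h/Q)^k$, and \eqref{eq:visit} again suffices.

\emph{Case 3: $\lambda=1$ and (C2) holds.}
Put $S_1=S_0\setminus T_i$ and $b_j=\sqrt n\beta_j^0$. Since $B$ is regular,
\[
\phi\sum_{j\in S_1}b_j^2\le\|(I-\Pj_{T_i})\mu\|^2\le\bigl(\sqrt{\rho(T_i)}+\|\Pj_B\epsilon\|\bigr)^2\le4\sqrt KL.
\]
So $b_j^2<KL$ on $S_1$, and by (C2) no member of $S_1$ has a neighbor. Let $\tilde Y=\sum_{j\in S_1}b_jx_j+\Pj_B\epsilon$. Both $\sum_{j\in S_1}|b_j|$ and $\|\tilde Y\|$ are at most $CK^{1/4}\sqrt{sL}$. For $T_i\subseteq T\subseteq\bar S$, the projection $\Pj_T-\Pj_{T_i}$ annihilates $Y-\tilde Y$. Hence
\[
F(T)-F(T_i)=\|\Pj_T\tilde Y\|^2-\|\Pj_{T_i}\tilde Y\|^2.
\]

Define $\tilde F(T)=\sum_E\|\Pj_{T\cap E}\tilde Y\|^2$, where $E$ ranges over the connected components of $\bar S$. By Lemma~\ref{lem:alg}(c), $\tilde F(T)$ differs from $\|\Pj_T\tilde Y\|^2$ by at most $\zeta\|\tilde Y\|^2\le Cs^2K^{-1/2}\le1/2$. So, on sets between $T_i$ and $\bar S$, the increments of $F$ and $\tilde F$ differ by at most one. In particular, for $l>i$,
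\[
\tilde g_l:=\tilde F(T_l)-\tilde F(T_{l-1})\ge0,\qquad|\tilde g_l-g_l|\le1.
\]

A component that meets $S_1$ is a singleton. For any other component $E$, Lemma~\ref{lem:alg}(b) gives $\|\Pj_E\tilde Y\|\le\|\Pj_E\epsilon\|+CsK^{-3/4}L^{-1/2}$. Since $\|\Pj_E\epsilon\|^2\le3sL/\phi$, we get from Lemma~\ref{lem:noise}(b) that
\[
\sum_{l>i:\,j_l\in E}\tilde g_l\le\|\Pj_E\tilde Y\|^2\le\|\Pj_E\epsilon\|^2+1\le2L+10|E|\log Q.
\]
The terms are nonnegative, so
\begin{equation}
\label{eq:excess}
\sum_{l>i:\,j_l\in E}(\tilde g_l-2L)_+\le10|E|\log Q.
\end{equation}

Now define
\begin{gather*}
U=T_i\cup\{j_l:\ l>i,\ j_l\in S_1,\ \tilde g_l>2L\},\\
d=\kappa-|U|,\qquad\Gamma=\sum_{l:\,j_l\notin U}\min(\tilde g_l,2L).
\end{gather*}
The members of $U\setminus T_i$ are singleton components, so $\tilde F(\bar S)-\tilde F(U)=\sum_{l:j_l\notin U}\tilde g_l$. By \eqref{eq:excess},
\begin{equation}
\label{eq:deficit}
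F(\bar S)-F(U)\le\Gamma+10\kappa\log Q+1.
\end{equation}
In \eqref{eq:visit}, include also the factor with $l=\kappa$, which is at most one, and replace each $g_l$ by $\tilde g_l$. The factors with $j_l\in U$ become one, and we obtain
\[
P(\bar S\mid S)\ge Q^{-C\kappa}h^{-d}e^{\Gamma/2}.
\]
If $d=0$ we are done. Otherwise let $\chi=(\Gamma+12\kappa\log Q)/d$ and $a=he^{-\chi/2}$. Then
\begin{equation}
\label{eq:last}
P(\bar S\mid S)\ge Q^{-C\kappa}a^{-d}.
\end{equation}
If $a<Q^5$, this suffices because $r(\bar S,0)\ge1$.

If $a\ge Q^5$, Lemma~\ref{lem:noise}(c) provides at least $aQ^{-3}-sD\ge aQ^{-3}/2$ members of $\mathcal I\cap V$ with $u_v\ge\chi$. Let $J$ consist of any $d$ of them. We have $\delta(U)\le\delta(T_i)\le1$. So, by \eqref{eq:add} and \eqref{eq:deficit},
\[
F(U\cup J)\ge F(U)+d\chi-1\ge F(\bar S).
\]
There are at least $(a/Q^4)^d$ such sets $J$. Hence $r(\bar S,0)\ge(a/Q^4)^d$, and \eqref{eq:last} completes the proof. \qed

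\subsection{Proof of Corollary~\ref{cor:class}}

Suppose each run visits each model of interest with probability at least $p_0$. There are at most $h^\kappa$ models. By a union bound, $\lceil p_0^{-1}(\kappa L+\log(1/\alpha))\rceil$ runs visit all the models of interest with probability at least $1-\alpha$. A run has $RN\le Qh$ iterations. By \eqref{eq:rankclass} and the two theorems, we may take $p_0=Q^{-C_1\kappa}\min\{1,h/|\G(\kappa,\eta+\xi)|\}$ in (a), and $p_0=Q^{-C_1\kappa}/|\G(\kappa,\eta+\xi')|$ in (b). \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Write $y_v=\ip{x_v}Y$ for $v\in A$.

(a) Let the $x_v$, $v\in A$, be orthogonal except that $\ip{x_1}{x_2}=-(1-\phi)$. Let $\mu=b(x_1+x_2)$, with $b$ chosen so that $\|\mu\|^2=2\phi b^2=5L$. A model containing zero, one or two members of $S_0=\{1,2\}$ has $\|\Pj_S\mu\|^2$ equal to $0$, $5\phi L/2$ or $5L$, respectively. So (B1) holds for $\bar S=S_0$, $c_\gamma=1$ and every $t_0$.

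We have $F(S_0)=(5+o_p(1))L$, and $y_1^2$ and $y_2^2$ are $(5\phi/2+o_p(1))L$. Every other model has $F(\{j,v\})=y_j^2+y_v^2$, and the largest of these values is at most $(4+o_p(1))L$. Hence $\G(2,0)=\{S_0\}$ with probability tending to one.

Until $S_0$ is first suggested, the search coincides with the search that uses the objective $y_j^2+y_v^2$ for all pairs. Let $\psi(y)$ be the probability that $S_0$ is among the first $m$ suggestions of the latter. If $y$ were $N_h(0,I)$, symmetry among the pairs would give $E\psi(y)\le m/\binom h2$. The density of the actual law of $y$ with respect to $N_h(0,I)$ is at most $\phi^{-1/2}e^{(y_1^2+y_2^2)/2}$. Under the actual law, this is at most $h^{3\phi}$ with probability tending to one. Therefore $E\psi(y)\le o(1)+h^{3\phi}m/\binom h2\to0$.

(b) Now the $y_v$ are independent standard normal, and $F(S)=\sum_{v\in S}y_v^2$. The set $H=\{v:y_v^2\ge L\}$ has size $h^{1/2+o_p(1)}$. When it is not empty, $\G=\{S:F(S)\ge\kappa L\}$ is a minimal class. It contains all the subsets of $H$ of size $\kappa$, and its expected size is at most $h^\kappa P(\chi^2_\kappa\ge\kappa L)=h^{\kappa/2+o(1)}$. So $|\G|=h^{\kappa/2+o_p(1)}$.

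Given the data and the past, a suggestion is a subset of $H$ with probability at most $2|H|/h$. By Markov's inequality, the conditional probability that $m$ suggestions cover $\G$ is at most
\[
\frac{2m|H|}{h\binom{|H|}\kappa}=m\,h^{-(\kappa+1)/2+o_p(1)}.
\]
For $m\le h^{1-\alpha}|\G|^{1-1/\kappa}$ this is at most $h^{-\alpha+o_p(1)}$. \qed

\begin{thebibliography}{99}
\small
\bibitem{Be} Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.
\bibitem{CZ} Chang, H. and Zhou, Q. (2024). Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.
\bibitem{CSZ} Chen, Z., Sheehan, C. and Zadik, I. (2024). On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule. arXiv:2408.00746.
\bibitem{DK} Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{Proc. 28th ICML}.
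\bibitem{GZ} Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.} 50, 880--903.
\bibitem{JZZ} Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. \emph{J. Mach. Learn. Res.} 15, 2723--2772.
\bibitem{KSTZ} Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.
\bibitem{LP} Levin, D. A. and Peres, Y. (2017). \emph{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society.
\bibitem{LL} Liu, J. and Lodi, A. (2026). From sequential nodes to GPU batches: parallel branch and bound for optimal $k$-sparse GLMs. arXiv:2605.22188.
\bibitem{NR} Nevo, D. and Ritov, Y. (2017). Identifying a minimal class of models for high-dimensional data. \emph{J. Mach. Learn. Res.} 18(24), 1--29. Statements are quoted from arXiv:1504.00494.
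\bibitem{RWT} Roy, S., Wang, Z. and Tewari, A. (2023). On the computational complexity of private high-dimensional model selection. arXiv:2310.07852.
\bibitem{Sl} Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 463--501.
\bibitem{YWJ} Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44, 2497--2532.
\bibitem{ZH} Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. \emph{Ann. Statist.} 36, 1567--1594.
\bibitem{Zh} Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Trans. Inform. Theory} 57, 4689--4708.
\bibitem{ZY} Zhou, Q., Yang, J., Vats, D., Roberts, G. O. and Rosenthal, J. S. (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. \emph{J. R. Stat. Soc. B} 84, 1751--1784.
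\end{thebibliography}

\end{document}
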